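# The Signal Strength Needed for Oracle Spectral Norm Estimation in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study spectral norm estimation of a $d\times d$ concentration matrix whose graph has maximum degree $k=d^\alpha$, $0<\alpha<1/2$, when every nonzero partial correlation has magnitude at least $m\sqrt{2\log d/n}$. We determine the exponent of the minimax rate for every $m$. It is the value of an obstacle problem for subharmonic functions in the plane. There is a critical constant $m^*$ above which the known-graph rate $\sqrt{k/n}$ is attainable, and below which every estimator loses a power of $d$. The constant lies strictly between the level at which most edges can be located and the level that thresholding requires. Sequential convex approximation of a folded concave penalty is polynomially suboptimal on an interval of signal strengths, however it is tuned. The matching upper bound allows $d\gg n$ and needs no incoherence condition.

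**Keywords**: Concentration matrix, Minimal signal strength, Minimax lower bound, Obstacle problem, Oracle rate.

## 1 Introduction

Let $\boldsymbol X\sim\mathcal N(\mathbf 0,\Sigma^*)$ be $d$-dimensional. The nonzero off-diagonal entries of $\Theta^*=(\Sigma^*)^{-1}$ are the edges of its conditional independence graph. We want to estimate $\Theta^*$ in spectral norm from $n$ independent observations. Write $s$ for the number of edges and $k$ for the maximum degree.

Without a condition on the size of the entries, the minimax rate is $k\sqrt{\log d/n}$ in the usual sparse regime (Cai et al., 2016). If the nonzero entries exceed a large multiple of $\sqrt{\log d/n}$, nonconvex penalties can reproduce the estimator that knows the graph (Fan et al., 2014; Loh and Wainwright, 2017). Under such a condition, and for $n\gtrsim(s+k^2)\log d$, Sun et al. (2017, Theorem 3.8) give the rate $\|\mathbf M^*\|_2/\sqrt n\vee\sqrt{\log d/n}$ for a sequence of reweighted graphical lasso programs. Here $\mathbf M^*$ is the zero-one sparsity pattern of $\Theta^*$.

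For a $k$-regular graph $\|\mathbf M^*\|_2=k+1$, so this rate saves only a logarithmic factor. How much can a signal strength condition really save, and how large must its constant be?

For Gaussian sequences under $\ell_q$ loss, the answer is known (Ndaoud, 2019). Thresholding is optimal, and the oracle rate begins at the level of almost full support recovery, which in our normalization is $m=\sqrt{1-\alpha}$. Weaker signals cost only a logarithmic factor. Exact recovery of $dk$ coordinates among $d^2$ needs the much larger value $m=\sqrt2+\sqrt{1+\alpha}$ (Butucea et al., 2018).

The spectral norm behaves differently. We prove that the minimax rate is
$$
n^{-1/2}\,d^{\max\{\alpha/2,\ \gamma(m)\}+o(1)},
$$
where $\gamma(m)$ is defined by a planar obstacle problem. As $m$ grows, the exponent decreases continuously from $\alpha$ to $\alpha/2$. The oracle rate $\sqrt{k/n}$ holds, with no logarithmic factor, above a critical constant satisfying
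$$
\sqrt{1-\alpha}+\tfrac18\sqrt{\alpha/2}\;<\;m^*\;<\;\sqrt{1-\alpha}+\sqrt{\alpha/2}. \tag{1.1}
$$
Thus the worst case of the sparsity pattern rate can be improved by a factor $\sqrt k$ and no more. The estimator of Sun et al. (2017) cannot attain the oracle rate below the right-hand side of (1.1).

Several earlier ideas enter the proofs. Combining Assouad's lemma with a mixture test in each row is due to Cai and Zhou (2012). Our test concerns the sum of a sparse vector, which Collier et al. (2017) studied without a signal condition. The duality between priors and bias-variance tradeoffs goes back to Donoho and Liu (1991) and Lepski et al. (1999). Polyanskiy and Wu (2019) developed it in general and combined it with complex analysis; see also Carpentier and Verzelen (2019) for sparse Gaussian vectors. Rates near $\sqrt{k/n}$ for a *known* pattern appear in masked covariance estimation (Levina and Vershynin, 2012; Chen et al., 2012). Iterating a first-order concentration inequality follows Adamczak and Wolff (2015) and Rajendran and Tulsiani (2023).

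Section 2 describes the estimator, and Section 3 states the minimax theory. Section 4 treats sequential convex approximation, and Section 5 concludes. The proofs are in the supplementary material.

**Notation**: Put $L=\log d$ and $k=\lfloor d^\alpha\rfloor$. The parameters $\alpha\in(0,1/2)$, $m>0$ and $M>1$ are fixed, and $d\to\infty$. Constants $c,C$ may depend on fixed parameters, but not on $n$, $d$ or $\Theta^*$. For matrices, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_\infty$ the largest absolute row sum, $\|\cdot\|_{\max}$ the largest absolute entry, and $\odot$ the entrywise product. The $j$th column of $A$ is $A_j$, and $A_{\mathcal E}$ keeps the entries in an index set $\mathcal E$ and sets the others to zero. The variable $Z$ is standard normal with density $\phi$.

## 2 An Entrywise Filtering Estimator

To motivate the method, suppose that we observe each standardized entry in unit Gaussian noise and apply a function $f$ to it. In spectral norm, the variances in a row add, while the biases of its $k$ edges can align. An error of $R$ therefore calls for variance $R^2/d$ at a nonedge, variance $R^2/k$ at an edge, and bias $R/k$ at an edge.

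A threshold has bias because it occasionally deletes an edge. A general $f$ can compensate on average through its values on the other edges, at a cost in variance. Algorithm 1 applies such a filter, constructed in Lemma B.2.

**Algorithm 1** Entrywise filtering.

**Input**: The data, a filter $f$, and sufficiently large constants $C_0,C_1$ depending on $M$.

**Step 1**: Split the data into parts of sizes $n_0=\lceil n/L\rceil$ and $n_1=n-n_0$, with uncentered sample covariances $\widehat\Sigma_0,\widehat\Sigma_1$. Put $\lambda_0=C_0\sqrt{L/n_0}$ and
$$
b_j\in\operatorname{argmin}\{\|b\|_1:\|\widehat\Sigma_0b-\mathbf e_j\|_\infty\le\lambda_0\}.
$$
Find a symmetric $B$ with $\|B_j-b_j\|_2\le C_1\sqrt k\lambda_0$ and $\|B_j-b_j\|_1\le C_1k\lambda_0$ for all $j$. If this fails, or if $B$ is not positive definite, set $B=I$.

**Step 2**: With $V=\operatorname{diag}(B)^{1/2}$, compute $T=\sqrt{n_1}\,V^{-1}(2B-B\widehat\Sigma_1B)V^{-1}$.

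**Step 3**: Put $F_{ij}=f(T_{ij})$ for $i\ne j$ and $F_{ii}=T_{ii}$. Return $\widehat\Theta=VFV/\sqrt{n_1}$.

Step 1 is a symmetrized CLIME estimator (Cai et al., 2011). Step 2 is the debiasing of Janková and van de Geer (2015).

## 3 Theoretical Results

### 3.1 Assumptions

Let $S=\{(i,j):i\ne j,\ \Theta^*_{ij}\ne0\}$.

**Assumption 3.1** (Structure). The eigenvalues of $\Theta^*$ lie in $[1/M,M]$, and every vertex has degree at most $k$.

**Assumption 3.2** (Signal Strength). For all $(i,j)\in S$,
$$
|\Theta^*_{ij}|\big/\sqrt{\Theta^*_{ii}\Theta^*_{jj}}\ \ge\ m\sqrt{2L/n}.
$$

Let $\mathcal U(m)$ be the class of matrices satisfying both assumptions. The second is the signal condition of Sun et al. (2017), written for partial correlations and with its constant made explicit.

### 3.2 Main Theory

**Definition 3.3** (Obstacle Exponent). Let $K=\{x\in\mathbb R:|x|\ge m\}$. A subharmonic function $w:\mathbb C\to[-\infty,\infty)$ is *$m$-admissible* if

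- (a) $w(z)\le|z|^2-1/2$ on $\mathbb C$;
- (b) $w(z)\le\operatorname{dist}(z,K)^2-\alpha/2$ on $\mathbb C$;
- (c) $w(x)\le-\alpha$ on $K$.

Define $\gamma(m)=-\sup\{w(x):w\text{ is }m\text{-admissible},\ x\in\mathbb R\}$.

The three constraints encode the three requirements on $f$ in Section 2, in the same order.

**Theorem 3.4** (Lower Bound). Let $n\ge k^2L^5$ and $\beta<\gamma(m)$. There is $c>0$ such that, for all large $d$,
$$
\inf_{\widehat\Theta}\sup_{\Theta^*\in\mathcal U(m)}\mathbb P\left(\|\widehat\Theta-\Theta^*\|_2\ge c\,\frac{\sqrt k\vee d^\beta}{\sqrt n}\right)\ge\frac13 .
$$
This remains true under the additional restriction $\|\Sigma^*\|_\infty\le2$. The term $\sqrt{k/n}$ remains even if the graph is revealed.

*Proof.* See Appendix A. □

**Theorem 3.5** (Matching Upper Bound). Let $n\ge k^3L^5$ and $\beta>\gamma(m)$. If $\gamma(m)<\alpha$, there is a filter, depending only on $(d,\alpha,m,\beta)$, for which Algorithm 1 satisfies
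$$
\|\widehat\Theta-\Theta^*\|_2=\mathcal O_{\mathbb P}\left(\frac{\sqrt k\vee d^\beta}{\sqrt n}\right)
$$
uniformly over $\mathcal U(m)$. If $\gamma(m)=\alpha$, the matrix $B$ of Step 1 satisfies this bound.

*Proof.* See Appendix B. □

The two theorems identify the minimax exponent. The condition $n\ge k^3L^5$ is weaker than $n\gtrsim s\log d$ when $s\asymp dk$, and it permits $d\gg n$ when $\alpha<1/3$.

To describe the exponent, define
$$
\bar m(\beta)=\sqrt{1-2\beta}+\sqrt{\alpha-\beta},\qquad \alpha/2\le\beta<\alpha .
$$

**Theorem 3.6** (Critical Signal Strength).

1. The function $\gamma$ is continuous and nonincreasing, and $\min\{\alpha,1/2-m^2\}\le\gamma(m)\le\alpha$.
2. For every $\beta\in[\alpha/2,\alpha)$, we have $\gamma(\bar m(\beta))<\beta$.
3. The equation $\gamma(m)=\alpha/2$ has exactly one solution $m^*$, and it satisfies (1.1).

*Proof.* See Appendix C. □

For $m>m^*$, the minimax rate is therefore $\sqrt{k/n}$ up to constants. For $m<m^*$, it is larger by a power of $d$. For $m^2\le1/2-\alpha$, the signal condition does not improve the exponent at all.

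## 4 Limits of the Sequential Convex Approximation

Let $\widehat\Sigma$ be the uncentered sample covariance, $\widehat W^2=\operatorname{diag}(\widehat\Sigma)$ and $\widehat C=\widehat W^{-1}\widehat\Sigma\widehat W^{-1}$. Starting from $\widehat\Psi^{(0)}=I$, consider
$$
\widehat\Psi^{(\ell)}=\operatorname*{argmin}_{\Psi\succ0}\Big\{\langle\Psi,\widehat C\rangle-\log\det\Psi+\sum_{i\ne j}\Lambda^{(\ell)}_{ij}|\Psi_{ij}|\Big\},\qquad
\widetilde\Theta^{(\ell)}=\widehat W^{-1}\widehat\Psi^{(\ell)}\widehat W^{-1}.
$$
We allow any symmetric weights $\Lambda^{(\ell)}_{ij}\in[0,\lambda]$ that equal $\lambda$ whenever $\widehat\Psi^{(\ell-1)}_{ij}=0$. This covers the graphical lasso and every weight function in Sun et al. (2017), including SCAD and MCP.

**Theorem 4.1** (Polynomial Suboptimality). Let $n\ge d^4$, $\beta\in[\alpha/2,\alpha)$ and $m<\bar m(\beta)$. There are $\beta'>\beta$ and $\Theta^*\in\mathcal U(m)$ such that, with probability tending to one,
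$$
\|\widetilde\Theta^{(\ell)}-\Theta^*\|_2\ge d^{\beta'}/\sqrt n
$$
simultaneously for all $\lambda\ge0$, all such weights and all $\ell\ge1$.

*Proof.* See Appendix D. □

Suppose $\sqrt{1-2\alpha}<m<\bar m(\alpha/2)$, so that $m=\bar m(\beta_0)$ for some $\beta_0\in(\alpha/2,\alpha)$. The sequential estimator then has exponent at least $\beta_0$, while Theorem 3.6 makes the minimax exponent strictly smaller. On the nonempty interval $m^*<m<\bar m(\alpha/2)$, it misses an oracle rate that Algorithm 1 attains.

## 5 Conclusion and Discussions

Under spectral loss, the constant in the minimal signal strength condition determines the polynomial order of the risk. We have identified that order and shown that folded concave reweighting does not always attain it.

We have no closed form for $\gamma$ or $m^*$. For $m\le m^*$, our bounds match only up to $d^{o(1)}$. The filter uses $\alpha$ and $m$, and its construction is asymptotic. It remains open whether the upper bound extends from $n\ge k^3L^5$ to the range $n\ge k^2L^5$ of the lower bound.

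# Supplementary Material

Appendices A and B prove the minimax bounds. They use part 1 of Theorem 3.6, which is proved independently in Appendix C. Appendix D proves Theorem 4.1, and Appendix E collects standard tools.

## A The Lower Bound

### A.1 Proof of Theorem 3.4

We use the following consequence of Markov's inequality. If each of several bits is guessed wrongly with probability at least $0.45$, then at least one eighth of the guesses are wrong with probability at least $(0.45-1/8)/(7/8)>0.37$.

*Step 1: a known graph.* Take a star with unit diagonal and
$$
\Theta_{1j}=m\sqrt{2L/n}+c_0\omega_j/\sqrt n,\qquad 2\le j\le k+1,
$$
where the $\omega_j\in\{0,1\}$ are independent and uniform. Since $\|\Theta-I\|_\infty=o(1)$, these matrices lie in $\mathcal U(m)$ and have $\|\Theta^{-1}\|_\infty\le2$. Changing one bit gives Kullback–Leibler divergence at most $Cc_0^2$. For small $c_0$, every guess of a bit is thus wrong with probability at least $0.45$. Rounding the first row of $\widehat\Theta$ shows that its error is at least $(c_0/2)\sqrt{k/(8n)}$ with probability $0.37$ or more.

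*Step 2: the prior.* It remains to treat $\alpha/2<\beta<\gamma(m)$. By continuity, choose $m'>m$ and $\beta<\beta'<\gamma(m')$. Take $\pi,\varrho,\nu$ from Lemma A.1 for $(m',\beta')$, and set
$$
\pi_\pm=\Big(1-\frac{k+\|\nu\|}{dL}\Big)\delta_0+\frac{k\pi+|\nu|\pm\nu}{dL}.
$$
These are probability measures because $\nu$ is odd. Their means are $\pm\bar\mu$, where $\bar\mu\ge d^{\beta'}/(dL)$. Since $\pi_\pm*\phi\ge\varrho/(dL)$,
$$
\chi^2(\pi_+*\phi\,\|\,\pi_-*\phi)\le\frac4{dL}. \tag{A.1}
$$

Let $d_1=\lfloor d/2\rfloor$. Draw independent uniform signs $\omega_1,\dots,\omega_{d_1}$, and then a $d_1\times d_1$ matrix with independent entries $A_{ij}\sim\pi_{\omega_i}$. Put
$$
\Theta=I+\frac b{\sqrt n}\begin{pmatrix}0&A\\A^{\mathrm T}&0\end{pmatrix},\qquad b=m/m'<1,
$$
adding an isolated vertex if $d$ is odd. The degrees are binomial with mean at most $k/L$, so all are at most $k$ with probability $1-o(1)$. On that event, $\|\Theta-I\|_\infty\le kL/\sqrt n=o(1)$ and $\Theta\in\mathcal U(m)$. Off that event, redefine $\Theta=I$.

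*Step 3: no sign can be tested.* Fix $i\le d_1$, reveal the other rows of $A$, and call the $i$th row $a$. The principal submatrix $\Theta_{-i}$ is now known. Let $u$ be the off-diagonal part of the $i$th column of $\Theta$, namely $ba/\sqrt n$ padded with zeros. Work on the degree event, where $\Theta_{-i}=I+o(1)$ and $\|u\|_2^2\le kL^2/n$.

The $i$th column $X_i$ of the data matrix has independent entries of variance $(1-u^{\mathrm T}\Theta_{-i}^{-1}u)^{-1}$. Its law is within total variation $CkL^2/\sqrt n=o(1)$ of $\mathcal N(0,I_n)$. Given $X_i$, the rows of the remaining data $X_{-i}$ are independent $\mathcal N(-X_{ti}\Theta_{-i}^{-1}u,\Theta_{-i}^{-1})$. A sufficient statistic for $u$ in this conditional model is
$$
-\Theta_{-i}X_{-i}^{\mathrm T}X_i/\|X_i\|_2^2\ \sim\ \mathcal N\big(u,\ \Theta_{-i}/\|X_i\|_2^2\big).
$$
With probability $1-o(1)$, its covariance dominates $b^2I/n$.

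The data can therefore be simulated, up to total variation $o(1)$, from one observation of $\mathcal N(a,I_{d_1})$. First draw $X_i\sim\mathcal N(0,I_n)$. Next pad and rescale the observation, and add independent Gaussian noise to obtain the sufficient statistic. Finally, draw $X_{-i}$ from its conditional law. None of these operations uses $a$.

By (A.1), the two mixture laws of this observation have $\chi^2$ divergence at most $(1+4/(dL))^{d_1}-1=o(1)$. Every guess of $\omega_i$ is thus wrong with probability at least $1/2-o(1)$.

*Step 4: from signs to spectral norm.* Given $\omega_i$, the $i$th row sum of $A$ has mean $\omega_id_1\bar\mu$ and variance at most $kL=o((d_1\bar\mu)^2)$. With probability $1-o(1)$, all but $o(d_1)$ rows therefore satisfy $\omega_i\sum_jA_{ij}\ge d_1\bar\mu/2$.

Guess $\omega_i$ by the sign of the $i$th row sum of the corresponding block of $\widehat\Theta$. With probability at least $0.37-o(1)$, at least $d_1/9$ of these row sums have error at least $bd_1\bar\mu/(2\sqrt n)$. Applying that block of $\widehat\Theta-\Theta$ to the unit vector $\mathbf 1/\sqrt{d_1}$ gives
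$$
\|\widehat\Theta-\Theta\|_2\ge\frac{bd_1\bar\mu}{6\sqrt n}\ge\frac{d^\beta}{\sqrt n}
$$
for large $d$. □

### A.2 Technical Lemma

**Lemma A.1.** Let $\alpha/2<\beta<\gamma(m)$. Let $\pi$ be the uniform distribution on $\mathcal K=\{t:m\sqrt{2L}\le|t|\le L\}$, and put $\varrho=d\phi+k\,\pi*\phi$. For large $d$, there is an odd signed measure $\nu$ on $\mathcal K$ with
$$
\|\nu\|:=|\nu|(\mathcal K)\le k,\qquad\int\frac{(\nu*\phi)^2}{\varrho}\le1,\qquad\int t\,\nu(\mathrm dt)\ge d^\beta .
$$

*Proof.* On $C(\mathcal K)$, define the seminorm
$$
Q(u)=\inf_{f\in L^2(\varrho)}\Big\{\|f\|_{L^2(\varrho)}+k\sup_{\mathcal K}|u-f*\phi|\Big\}.
$$
The Hahn–Banach theorem gives a measure $\nu$ with $|\int u\,\mathrm d\nu|\le Q(u)$ for all $u$, and $\int t\,\nu(\mathrm dt)=Q(\mathrm{id})$. The inequalities $Q(u)\le k\sup|u|$ and $Q(f*\phi)\le\|f\|_{L^2(\varrho)}$ give the first two properties. Taking the odd part of $\nu$ preserves them and the first moment. It suffices to show that $Q(\mathrm{id})\ge d^\beta$.

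Suppose this fails for infinitely many $d$, and take $f$ for which the expression in braces is below $d^\beta$. The function $g=f*\phi$ is entire. Cauchy–Schwarz gives the usual bound for the Bargmann transform,
$$
|g(\zeta)|\le\{\mathbb Ef(a+Z)^2\}^{1/2}e^{|\zeta-a|^2/2},\qquad a\in\mathbb R,\ \zeta\in\mathbb C .
$$
We have $\mathbb Ef(Z)^2\le d^{2\beta-1}$. Also, every unit interval in $\mathcal K$ contains an $a$ with $\mathbb Ef(a+Z)^2\le2Ld^{2\beta}/k$. Hence $G(z)=g(\sqrt{2L}z)/\sqrt{2L}$ satisfies, locally uniformly,
$$
|G(z)|\le d^{\beta-1/2+|z|^2+o(1)},\qquad|G(z)-z|\le d^{\beta-\alpha/2+\operatorname{dist}(z,K)^2+o(1)},
$$
and $|G(x)-x|\le d^{\beta-\alpha+o(1)}$ on $K$. Lemma E.1, applied to $L^{-1}\log|G(z)-z|$, extends the last bound to points within distance $1/L$ of $K$.

Cauchy's estimate on discs of radius $1/L$ now shows that the subharmonic functions
$$
w_d=L^{-1}\log|G''|-\beta
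$$
satisfy (a)–(c) up to locally uniform errors $o(1)$. Since $\beta<\alpha<1/2$, we also have $G(0),G'(0)\to0$ and $G(m)\to m$. Taylor's formula gives $\max_{[0,m]}|G''|\ge1/m$ for large $d$. Lemma E.2 then yields $\gamma(m)\le\beta$, a contradiction. □

## B The Upper Bound

### B.1 Proof of Theorem 3.5

*Step 1: the pilot.* By Bernstein's inequality, with probability $1-o(1)$,
$$
\|\widehat\Sigma_0-\Sigma^*\|_{\max}\vee\|\widehat\Sigma_0\Theta^*-I\|_{\max}\le\lambda_0 .
$$
Then $\Theta^*_j$ is feasible for the program defining $b_j$. So $u=b_j-\Theta^*_j$ satisfies $\|u\|_1\le2\sqrt{k+1}\|u\|_2$ and
$$
M^{-1}\|u\|_2^2\le u^{\mathrm T}\widehat\Sigma_0u+\lambda_0\|u\|_1^2\le2\lambda_0\|u\|_1+\lambda_0\|u\|_1^2 .
$$
Since $k\lambda_0\to0$, this gives $\|u\|_2\le C\sqrt k\lambda_0$ and $\|u\|_1\le Ck\lambda_0$. Thus $\Theta^*$ is a feasible choice of $B$, and the symmetric matrix $\Delta=B-\Theta^*$ satisfies
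$$
\max_j\|\Delta_j\|_2\le CL\sqrt{k/n}=o(1/k),\qquad\|\Delta\|_2\le\|\Delta\|_\infty\le CkL/\sqrt n. \tag{B.1}
$$
This settles the case $\gamma(m)=\alpha$.

From now on, condition on a pilot satisfying (B.1). Fix any $\beta\in(\gamma(m)\vee0,\alpha)$. Put $R=d^\beta$, $p=\lceil1/\alpha\rceil$ and $D=4p$, and take $f$ and $r(y)=y-f(y)$ from Lemma B.2. With $\theta=\sqrt{n_1}V^{-1}\Theta^*V^{-1}$, we prove
$$
\mathbb E\|F-\theta\|_2\le C\sqrt k+L^CR. \tag{B.2}
$$
This suffices. We may apply it with an exponent strictly below the maximum of $\alpha/2$ and the exponent in the theorem, which absorbs $L^C$.

*Step 2: the entries of $T$.* Let $Y=XBV^{-1}$, where $X$ is the second part of the data. Its rows are independent $\mathcal N(0,\Gamma)$, with
$$
\Gamma=V^{-1}(\Theta^*+2\Delta+\Delta\Sigma^*\Delta)V^{-1},\qquad\|\Gamma\|_2\le C.
$$
We have
$$
T=\theta-\delta-\sqrt{n_1}\,(Y^{\mathrm T}Y/n_1-\Gamma),\qquad\delta=\sqrt{n_1}V^{-1}\Delta\Sigma^*\Delta V^{-1}.
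$$
By (B.1), $\|\delta\|_{\max}=o(k^{-1/2})$, $\|\Gamma-\theta/\sqrt{n_1}\|_{\max}=o(1/k)$ and $\Gamma_{ii}=1+o(1/k)$. On $S$ we have $|\theta_{ij}|\ge(m-o(1))\sqrt{2L}$.

Put $v_i=\|Y_i\|_2^2/(n_1\Gamma_{ii})$ and $\mathcal A_i=\{|v_i-1|\le L/\sqrt{n_1}\}$. Then $\mathbb P(\mathcal A_i^c)\le e^{-cL^2}$. Given $Y_i$, the vector $(T_{ij})_{j\ne i}$ is Gaussian with covariance at most $Cv_iI$, and
$$
T_{ij}\mid Y_i\sim\mathcal N\big(\theta_{ij}-\delta_{ij}-\sqrt{n_1}\Gamma_{ij}(v_i-1),\ v_i(\Gamma_{ii}\Gamma_{jj}-\Gamma_{ij}^2)\big). \tag{B.3}
$$
If $|\theta_{ij}|\le3L$, then $|\Gamma_{ij}|\le1/k$. On $\mathcal A_i$, the mean and variance in (B.3) are then within $k^{-1/2}$ of $\theta_{ij}$ and $1$, so (F2) or (F3) applies. If $|\theta_{ij}|>3L$, Bernstein's inequality gives $\mathbb P(|T_{ij}|<L)\le e^{-cL^2}$, and we use (F1).

Let $\bar S$ be $S$ together with the diagonal. We conclude that $|\mathbb EF_{ij}-\theta_{ij}|\le k^{-1/2}+2R/k$ on $\bar S$. Bounding the norm by row sums gives
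$$
\|\mathbb EF_{\bar S}-\theta\|_2\le C(\sqrt k+R). \tag{B.4}
$$

Next define
$$
\xi=\max_i\max_{1\le q\le D}\Big\{\sum_{j:(i,j)\in S}r^{(q)}(T_{ij})^2+\sum_{j:(i,j)\notin\bar S}f^{(q)}(T_{ij})^2\Big\}^{1/2}.
$$
Fix $i,q$, and first omit the pairs with $|\theta_{ij}|>3L$. Given $Y_i$ in $\mathcal A_i$, the square root has mean at most $2R$. By (F1), it is an $R$-Lipschitz function of the Gaussian row. It therefore exceeds $CRL$ with probability at most $e^{-cL^2}$. The omitted pairs contribute at most $1$, except with probability $e^{-cL^2}$. Since $\xi\le2R\sqrt d$ always, a union bound gives
$$
(\mathbb E\xi^4)^{1/4}\le CRL. \tag{B.5}
$$

*Step 3: fluctuations on the graph.* Let $Y'$ be an independent copy of $Y$. Let $A$ equal $f'(T_{ij})$ on $S$, $1$ on the diagonal, and $0$ elsewhere. Lemma E.4(i) gives
$$
\mathbb E\|F_{\bar S}-\mathbb EF_{\bar S}\|_2\le C\,\mathbb E\|A\odot(Y^{\mathrm T}Y'/\sqrt{n_1})\|_2 .
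$$
For each vertex, take the at most $k+1$ columns of $Y/\sqrt{n_1}$ indexed by that vertex and its neighbors. Let $\kappa$ be the largest spectral norm of these submatrices. The standard Gaussian norm bound gives $\mathbb E\kappa^2\le C$.

For $U$ supported on $\bar S$,
$$
\operatorname{Var}\big(\langle U,Y^{\mathrm T}Y'\rangle/\sqrt{n_1}\ \big|\ Y\big)=\|YU\Gamma^{1/2}\|_{\mathrm F}^2/n_1\le C\kappa^2\|U\|_{\mathrm F}^2 .
$$
By Lemma E.4(ii), we may replace the entries of $Y^{\mathrm T}Y'/\sqrt{n_1}$ on $\bar S$ by independent $\mathcal N(0,C\kappa^2)$ variables. The rows and columns of $A$ have norm at most $\sqrt{k+1}+\xi$, and $\|A\|_{\max}\le1+R$. Lemma E.4(iii) and (B.5) yield
$$
\mathbb E\|F_{\bar S}-\mathbb EF_{\bar S}\|_2\le C(\sqrt k+RL). \tag{B.6}
$$

*Step 4: low-order terms off the graph.* Write $\Phi(Y)=F_{\bar S^c}$, and let $Y^1,\dots,Y^D$ be independent copies of $Y$. Applying Lemma E.4(i) $D$ times gives
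$$
\mathbb E\|\Phi\|_2\le C\sum_{\ell=0}^{D-1}\mathbb E\big\|\mathbb E_Y\nabla^\ell\Phi(Y)[Y^1,\dots,Y^\ell]\big\|_2+C\,\mathbb E\big\|\nabla^D\Phi(Y)[Y^1,\dots,Y^D]\big\|_2. \tag{B.7}
$$
By Gaussian integration by parts, entry $(i,j)$ of the $\ell$th matrix in the sum has $L^2$ norm equal to $\sqrt{\ell!}$ times that of the degree-$\ell$ Hermite component of $f(T_{ij})$.

To bound this component, let $P$ be a polynomial in $Y$ of degree at most $\ell$, with $\mathbb EP^2=1$. Given $Y_i$, it remains a polynomial of degree at most $\ell$ in the other Gaussian variables. Also $T_{ij}=t+\sigma Z$, with $Z$ linear in those variables. On $\mathcal A_i$, the conditional projection of $f(T_{ij})$ onto such polynomials has squared norm
$$
\sum_{q\le\ell}\frac{\sigma^{2q}}{q!}\{\mathbb Ef^{(q)}(t+\sigma Z)\}^2\le CR^2/d^2
$$
by (F2). The contribution of $\mathcal A_i^c$ to $\mathbb E[f(T_{ij})P]$ is at most $CRe^{-cL^2}$, by Hölder's inequality. Hence $|\mathbb E[f(T_{ij})P]|\le CR/d$. Bounding spectral norms by Frobenius norms shows that the sum in (B.7) is at most $CR$.

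*Step 5: the remainder.* Since $T$ is quadratic in $Y$, the last matrix in (B.7) is a sum of boundedly many terms
$$
\pm f^{(q)}(T)_{\bar S^c}\odot H_1\odot\cdots\odot H_q,\qquad 2p\le q\le D .
$$
Each $\sqrt{n_1}H_l$ has the form $Y^{\mathrm T}Y^a$, $(Y^a)^{\mathrm T}Y$ or $(Y^a)^{\mathrm T}Y^b$, and each copy occurs exactly once in a term. After transposing and reordering if necessary, we have $H_l=U_l^{\mathrm T}U_l'/\sqrt{n_1}$ for $l\le p$, where the matrices $U_l'$ are distinct copies.

Condition on everything except $U_1',\dots,U_p'$. Let $A$ now be the product of all factors other than $H_1,\dots,H_p$. Its rows and columns have norm at most
$$
\xi'=\xi\prod_{l>p}\|H_l\|_{\max}.
$$
The norm of the term is convex in each $U_l'$. By Lemma E.4(ii), we may give these matrices independent standard normal entries, at the cost of a constant factor. The columns $c_j$ of the term are then conditionally independent, and
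$$
\mathbb Ec_jc_j^{\mathrm T}=\operatorname{diag}(A_j)\,\Pi\operatorname{diag}(A_j),\qquad\Pi=\bigodot_{l\le p}\big(U_l^{\mathrm T}U_l/n_1\big).
$$
Consequently $\|\sum_j\mathbb Ec_jc_j^{\mathrm T}\|_2\le\|\Pi\|_2\xi'^2$ and $\max_j\|c_j\|_2\le\xi'\prod_{l\le p}\|H_l\|_{\max}$.

Put $\eta=\max_l\|U_l^{\mathrm T}U_l/n_1-\Gamma\|_{\max}$. Since $p\ge2$,
$$
\|\Pi\|_2\le\max_i\sum_j(|\Gamma_{ij}|+\eta)^p\le C(1+d\eta^p).
$$
By Bernstein's inequality, every fixed moment norm of $\eta$ is $O(L/\sqrt n)=O(1/k)$, and every fixed moment norm of $\|H_l\|_{\max}$ is $O(L)$. Also $dk^{-p}=O(1)$. Lemma E.4(iv), Hölder's inequality and (B.5) bound the expected norm of each term by $L^CR$. Together with (B.4), (B.6) and Step 4, this proves (B.2). □

### B.2 Technical Lemmas

The first lemma turns an admissible function into the mean response of a filter.

**Lemma B.1.** Let $\gamma(m)\vee0<\beta<\alpha$, $R=d^\beta$ and $J\in\mathbb N$. There is $c>0$ such that, for large $d$, some odd entire function $g$ is real on $\mathbb R$, vanishes to order greater than $J$ at $0$, and satisfies
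$$
\begin{aligned}
|g(\zeta)|&\le Rd^{-1/2}e^{(1-c)|\zeta|^2/2},\\
|\zeta-g(\zeta)|&\le Rk^{-1/2}e^{(1-c)|\zeta-a|^2/2-c(\operatorname{Re}\zeta)^2},\\
|a-g(a)|&\le R/k
\end{aligned}
$$
for all $\zeta\in\mathbb C$ and all real $a$ with $|a|\ge m\sqrt{2L}$.

*Proof.* Choose an admissible $w$ and a real $x_0$ with $w(x_0)>-\beta$. By (a), $x_0\ne0$, and by reflection we may take $x_0>0$. Fix a small $\varepsilon>0$. Constants multiplying $\varepsilon$ in exponents below do not depend on $\varepsilon$.

For small $\eta>0$, the function $\psi(z)=\sup_{|z'-z|\le3\eta}w(z')$ satisfies
$$
\psi(z)\le\varepsilon+\min\big\{(1+\varepsilon)|z|^2-\tfrac12,\ (1+\varepsilon)\operatorname{dist}(z,K)^2-\tfrac\alpha2\big\}.
$$
It also satisfies $\psi(x_0)\le w(x_0)+\varepsilon$ by upper semicontinuity, and $\psi\le-\alpha+\varepsilon$ on $K$ by Lemma E.1.

Let $\widetilde w\ge w$ be a radial mollification of radius $\eta$. Choose a smooth compactly supported cutoff $\chi$, equal to $1$ near $x_0$ and supported where $\widetilde w\ge w(x_0)-\varepsilon$. Use Lemma E.3 to solve $\bar\partial u=\bar\partial\chi$ with weight
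$$
(1-4\varepsilon)L\widetilde w+2\log|z-x_0| .
$$
The singularity forces $u(x_0)=0$. Thus $h_0=\chi-u$ is entire, $h_0(x_0)=1$, and
$$
\int_{\mathbb C}|h_0|^2d^{-(1-4\varepsilon)\widetilde w}(1+|z|^2)^{-3}\le d^{-w(x_0)+C\varepsilon}.
$$
The submean inequality gives
$$
|h_0(z')|^2\le(1+|z|)^6d^{-w(x_0)+C\varepsilon+(1-4\varepsilon)\psi(z)},\qquad|z'-z|\le\eta .
$$
In particular, $|h_0|\le d^{C\varepsilon}$ within distance $\eta$ of $x_0$. By Cauchy's estimate, $|h_0|\ge1/2$ on an interval of length $d^{-C\varepsilon}$ around $x_0$.

Put $h_1(z)=h_0(z)\overline{h_0(\bar z)}$, which is nonnegative on $\mathbb R$, and define
$$
h(z)=N_d^{-1}z^{2J+1}e^{-\varepsilon Lz^2}\{h_1(z)+h_1(-z)\},
$$
with $N_d$ chosen so that $\int_0^\infty h=1$. The interval just found gives $N_d\ge d^{-C\varepsilon}$.

Write $z=x+\mathrm iy$. Any fixed power of $1+|z|$ is at most $d^{\varepsilon+\varepsilon|z|^2/2}$ for large $d$. Moreover, $y^2\le\min\{|z|^2,\operatorname{dist}(z,K)^2\}$. If $\varepsilon$ is small compared with $\beta+w(x_0)$, we obtain
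$$
(1+|z|)^3|h(z)|\le Rd^{-\varepsilon-\varepsilon x^2/2}\min\big\{d^{(1-\varepsilon)|z|^2-1/2},\ d^{(1-\varepsilon)\operatorname{dist}(z,K)^2-\alpha/2}\big\}.
$$
On $K$, the left side is also at most $Rd^{-\varepsilon-\alpha}$.

The primitive $G(z)=\int_0^zh$ is even and tends to $1$ at both ends of every horizontal line. Bound $G(z)$ by integrating along $[0,z]$. Bound $1-G(z)$ by integrating along the horizontal ray from $z$ away from the imaginary axis. Along this ray, $|x|$ and $|z|$ increase and the distance to $K$ does not. The function $g(\zeta)=\zeta G(\zeta/\sqrt{2L})$ then has the stated properties, with $c=\varepsilon/4$. □

**Lemma B.2** (The Filter). Let $\gamma(m)\vee0<\beta<\alpha$, $R=d^\beta$ and $D\in\mathbb N$. There is $m_0<m$ such that, for large $d$, some smooth $f$ and $r(y)=y-f(y)$ satisfy the following for $0\le q\le D+1$ and $|\sigma^2-1|\le k^{-1/2}$.

- **(F1)** $|r^{(q)}|\le R$ everywhere, and $|r^{(q)}(y)|\le1/d$ for $|y|\ge L$.
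- **(F2)** If $|t|\le k^{-1/2}$, then $\mathbb Ef^{(q)}(t+\sigma Z)^2\le R^2/d$ and $|\mathbb Ef^{(q)}(t+\sigma Z)|\le R/d$.
- **(F3)** If $|t|\ge m_0\sqrt{2L}$, then $\mathbb Er^{(q)}(t+\sigma Z)^2\le R^2/k$ and $|\mathbb Er(t+\sigma Z)|\le R/k$.

*Proof.* By continuity, choose $m_1<m_0<m$ and $\gamma(m_1)\vee0<\beta_1<\beta$. Take $g$ from Lemma B.1 for $(m_1,\beta_1)$ and $J=D+1+2\lceil1/\alpha\rceil$. Put $R_1=d^{\beta_1}$. The ratio $R/R_1$ absorbs every fixed power of $L$. Below, $|a|\ge m_1\sqrt{2L}$ and $|t|,|v-1|\le k^{-1/2}$.

*Deconvolution.* Define the real functions $f_0(y)=\mathbb Eg(y+\mathrm iZ)$ and $r_0(y)=y-f_0(y)$. Fubini's theorem and the mean value property give $f_0*\phi=g$. Shifting the contour shows that, for every real $x$,
$$
f_0(y)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}g(x+\mathrm iu)e^{(x+\mathrm iu-y)^2/2}\,\mathrm du.
$$
The same formula relates $r_0$ to $\zeta-g(\zeta)$. Taking $x=y/2$ and $x=(y+a)/2$, respectively, gives
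$$
|f_0(y)|\le\frac{CR_1}{\sqrt d}e^{(2-c)y^2/8},\qquad|r_0(y)|\le\frac{CR_1}{\sqrt k}e^{(2-c)(y-a)^2/8-c(y+a)^2/4}. \tag{B.8}
$$
With $a=y$, we get $|r_0(y)|\le CR_1e^{-cy^2}$ for $|y|\ge L/2$. We also get
$$
\mathbb Ef_0(t+\sqrt vZ)^2\le CR_1^2/d,\qquad\mathbb Er_0(a+\sqrt vZ)^2\le CR_1^2/k. \tag{B.9}
$$
Since $\chi^2(\mathcal N(a,v)\,\|\,\mathcal N(a,1))\le C(v-1)^2$, Cauchy–Schwarz yields
$$
|\mathbb Er_0(a+\sqrt vZ)|\le|a-g(a)|+C|v-1|R_1/\sqrt k\le CR_1/k. \tag{B.10}
$$

The function $U(t,v)=\mathbb Ef_0(t+\sqrt vZ)$ solves $\partial_vU=\frac12\partial_t^2U$. Thus $\partial_t^i\partial_v^jU(0,1)=2^{-j}g^{(i+2j)}(0)=0$ whenever $i+2j\le J$. By (B.8), each derivative of fixed order is $O(R_1/\sqrt d)$ near $(0,1)$. Taylor's formula gives
$$
|\partial_t^qU(t,v)|\le CR_1d^{-1/2}k^{-\lceil1/\alpha\rceil/2}\le CR_1/d. \tag{B.11}
$$

*Truncation.* Let $r_1$ be $r_0$ clipped to $[-R_1,R_1]$, and put $f_1(y)=y-r_1(y)$. Where clipping occurs, $|y|\le L$ and hence $|f_0|\ge|r_0|/2$. Therefore
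$$
|r_1|\le|r_0|,\qquad|f_1|\le3|f_0|,\qquad|f_1-f_0|\le\min\{r_0^2,4f_0^2\}/R_1 .
$$
So (B.9) and (B.10) hold for $f_1,r_1$. On $[-L,L]$, the $q$th derivative of the $\mathcal N(t,v)$ density is at most $CL^q$ times that density in absolute value. Hence (B.11) holds for $f_1$ with an extra factor $CL^q$.

*Smoothing.* Put $b=\sqrt{1+L^{-2}}$ and $f(y)=b\,\mathbb Ef_1((y+Z/L)/b)$. With $\mathrm{He}_q$ the Hermite polynomial,
$$
f^{(q)}(y)=bL^q\,\mathbb E\big[f_1((y+Z/L)/b)\,\mathrm{He}_q(Z)\big],
$$
and the same identity relates $r$ to $r_1$. The bounds on $r_1$ give (F1).

When $y$ is normal with variance $\sigma^2$, the argument of $f_1$ or $r_1$ has its mean divided by $b$. Its variance is $v=(\sigma^2+L^{-2})/b^2$, and $|v-1|\le k^{-1/2}$. Cauchy–Schwarz and (B.9) give the second moments in (F2) and (F3). The truncated versions of (B.10) and (B.11) give the means. □

## C The Obstacle Problem

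*Proof of Theorem 3.6.* Write $z=x+\mathrm iy$, so that $\operatorname{dist}(z,K)^2=y^2+(m-|x|)_+^2$.

*Part 1.* The function $-\operatorname{Re}(z-1)^2-\alpha$ is admissible, so $\gamma\le\alpha$. Conditions (a) and (c) give the lower bound. Increasing $m$ weakens the constraints. If $w$ is $m$-admissible and $0<b<1$, then $b^2w(z/b)-(1-b^2)/2$ is $bm$-admissible. Therefore
$$
\gamma(m)\le\gamma(bm)\le b^2\gamma(m)+(1-b^2)/2,
$$
which proves continuity.

*Part 2.* Let $t=\sqrt{1-2\beta}$ and $m=t+\sqrt{\alpha-\beta}$. For small $\varepsilon>0$, put $t'=t+\varepsilon\sqrt{\log(1/\varepsilon)}$ and
$$
w(z)=-\beta+\varepsilon-(1-\varepsilon)\operatorname{Re}(z-t')^2+\varepsilon\log\frac{|z-m|}{m-t'} .
$$
This function is subharmonic and $w(t')>-\beta$. We check that it is admissible. Since $\log|z-m|\le|z|^2+C$,
$$
w(z)\le-\beta+y^2-(1-\varepsilon)(x-t')^2+\varepsilon x^2+C\varepsilon .
$$
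Condition (a) follows from $x^2+(x-t')^2\ge t'^2/2$ and $(t'-t)/\varepsilon\to\infty$. Condition (b) follows from $\beta\ge\alpha/2$ and $(x-t')^2+(m-|x|)_+^2\ge c(1+x^2)$.

For $x\in K$ we have $(x-t')^2\ge(m-t')^2+c|x-m|$. Hence
$$
w(x)\le-\alpha+C\varepsilon\sqrt{\log(1/\varepsilon)}+\sup_{u>0}(\varepsilon\log u-cu/2).
$$
The supremum is $-\varepsilon\log(1/\varepsilon)+O(\varepsilon)$, so (c) holds for small $\varepsilon$.

*Part 3.* Put $t=\sqrt{1-\alpha}$ and $a=\sqrt{\alpha/2}$. Suppose $\gamma(m)\le\alpha/2$. By Lemma E.2 and reflection, there are an admissible $w$ and $x_0\in[0,m)$ such that $v=w+\alpha/2$ has $v(x_0)\ge0$. In terms of $v$, the constraints read
$$
v\le|z|^2-t^2/2,\qquad v\le\operatorname{dist}(z,K)^2,\qquad v\le-a^2\text{ on }K. \tag{C.1}
$$

Let $b>1$, and consider (C.1) for $bm$. The function $b^2v(z/b)$ satisfies all three constraints, the first and third with a uniform positive margin. The function $-\operatorname{Re}(z-bx_0)^2$ satisfies the second with margin $b^2(m-x_0)^2/2$, and violates the others by at most a constant. A convex combination with small positive weight on the latter has a positive margin in all three, and is nonnegative at $bx_0$. Adding a small constant shows that $\gamma(bm)<\alpha/2$. Together with parts 1 and 2, this proves existence and uniqueness of $m^*$, and $m^*<t+a$.

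Finally, suppose that $\gamma(m)\le\alpha/2$ at $m=t+a/8$, and take $v,x_0$ as above. By (C.1), $x_0\ge t/\sqrt2$. The subharmonic function $v+\operatorname{Re}(z-t)^2$ is bounded above on the strip $t/2\le x\le m$. It is at most $0$ on the left side and at most $(a/8)^2$ on the right side. The maximum principle for a strip gives $|x_0-t|\le a/8$, so $m-x_0\le a/4$.

On the disc of radius $a/2$ centered at $m$, we have $v\le a^2/4$, and $v\le-a^2$ on one radius. Lemma E.1 gives
$$
v(x_0)\le a^2\Big(-1+\frac5\pi\arctan\frac1{\sqrt2}\Big)<0,
$$
because $\tan^2(\pi/5)=5-2\sqrt5>1/2$. This contradiction proves $m^*>t+a/8$. □

## D The Sequential Convex Approximation

*Proof of Theorem 4.1.* Put $\mu=m\sqrt{2L}$. Let $\Theta^*$ have unit diagonal, entries $\mu/\sqrt n$ on the edges of one clique with $k+1$ vertices, and zeros elsewhere.

Write $\widehat\Sigma=(\Sigma^*)^{1/2}(I+G/\sqrt n)(\Sigma^*)^{1/2}$. When $n/d^3\to\infty$, the normalized Wishart matrix $G$ is within total variation $o(1)$ of a symmetric matrix with independent centered normal entries on and above the diagonal, of variances $2$ and $1$ respectively (Jiang and Li, 2015; Bubeck et al., 2016). Couple the two matrices.

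With probability $1-o(1)$, we have $\|G\|_2\le3\sqrt d$ and $\|G\|_{\max}\le C\sqrt L$. Since $\|\Theta^*-I\|_2=k\mu/\sqrt n$ and $n\ge d^4$, expanding $\Sigma^*$ around $I$ gives, uniformly in $i\ne j$,
$$
-\sqrt n\,\widehat C_{ij}=y_{ij}+O(L/d),\qquad y_{ij}=\mu1\{(i,j)\in S\}-G_{ij}.
$$
All events below depend only on $G$, so the conclusions hold simultaneously over the tuning choices.

If $\lambda\ge\max_{i\ne j}|\widehat C_{ij}|$, every iterate is $I$, whose error is $k\mu/\sqrt n$. Otherwise, the optimality condition for an iterate is $\widehat\Psi^{-1}=\widehat C+\Lambda\odot\Xi$, where $\Xi$ is a subgradient of the off-diagonal $\ell_1$ norm. Thus $H=\widehat\Psi^{-1}-I$ has zero diagonal, entries $O(\sqrt{L/n})$ and spectral norm $o(1)$. From $\widehat\Psi=I-H+H(I+H)^{-1}H$ we obtain
$$
\sqrt n\,\widehat\Psi_{ij}=y_{ij}-\sqrt n\Lambda_{ij}\Xi_{ij}+O(L/d)\quad(i\ne j),\qquad\sqrt n(\widehat\Psi_{ii}-1)=O(L/d).
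$$
This has three consequences at every stage:

- $|\sqrt n\widehat\Psi_{ij}|\ge1$ if $|y_{ij}|\ge\sqrt n\lambda+2$;
- $\sqrt n\widehat\Psi_{ij}\le(y_{ij})_++O(L/d)$;
- $\widehat\Psi_{ij}=0$ if $|y_{ij}|\le\sqrt n\lambda-1$, by induction on the stage.

Choose $\beta<\beta'<\beta''<\alpha$ with $m<\bar m(\beta'')$, and put $t=\sqrt{1-2\beta''}$.

Suppose first that $\sqrt n\lambda\le t\sqrt{2L}$. With probability $1-o(1)$, the row of a fixed isolated vertex has $d^{1-t^2-o(1)}$ entries with $|y_{ij}|\ge t\sqrt{2L}+2$. Hence $\sqrt n\|\widehat\Psi-\Theta^*\|_2\ge d^{\beta''-o(1)}$.

Suppose instead that $\sqrt n\lambda>t\sqrt{2L}$, and put $a=\min(t,m)\sqrt{2L}-1$. Then $\sqrt n\widehat\Psi_{ij}\le y_{ij}1\{y_{ij}>a\}+O(L/d)$. For $y\sim\mathcal N(\mu,1)$,
$$
\mu-\mathbb E[y1\{y>a\}]=\mathbb E[y1\{y\le a\}]\ge(a-1)\mathbb P(y\le a)\ge d^{\beta''-\alpha-o(1)},
$$
since $(m-t)_+^2<\alpha-\beta''$. Therefore
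$$
\frac1{k+1}\sum_{(i,j)\in S}\big(\mu-y_{ij}1\{y_{ij}>a\}\big)
$$
has mean at least $d^{\beta''-o(1)}$ and variance $O(L)$. Evaluating the quadratic form of $\Theta^*-\widehat\Psi$ at the normalized indicator of the clique again gives $\sqrt n\|\widehat\Psi-\Theta^*\|_2\ge d^{\beta''-o(1)}$, with probability $1-o(1)$.

Rescaling by $\widehat W$ changes each iterate by $O(\sqrt{L/n})$ in spectral norm, which is negligible. □

## E Preliminary Lemmas

**Lemma E.1** (Slit Estimate). Let $u$ be subharmonic near the disc $|z-a|\le b$. Suppose $u\le A$ on the disc and $u\le A_0\le A$ on one radius. Then, in the disc,
$$
u(z)\le A_0+(A-A_0)\frac4\pi\arctan\sqrt{|z-a|/b}.
$$

*Proof.* After normalization, the square root maps the slit disc onto the upper unit half-disc. There the harmonic measure of the arc at $\zeta$ is $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le\frac4\pi\arctan|\zeta|$. Apply the maximum principle. □

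**Lemma E.2** (Compactness). Let subharmonic functions $w_j$ satisfy (a)–(c) up to errors tending to zero locally uniformly. If $\liminf_j\max_{[-m,m]}w_j\ge-\beta$, then some admissible $w$ has $\max_{[-m,m]}w\ge-\beta$.

*Proof.* The sequence is locally bounded above and does not tend to $-\infty$ locally uniformly. By Hörmander (1983, Theorem 4.1.9), a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $w$, with $\limsup_j\max_Ew_j\le\max_Ew$ for every compact $E$. The submean inequality gives $w(z)\le\limsup_j\sup_{|z'-z|\le\eta}w_j(z')$ for every $\eta>0$. Letting $\eta\to0$ proves (a) and (b), and, with Lemma E.1, also (c). □

**Lemma E.3** (Hörmander, 1990, Theorem 4.4.2). If $\varphi$ is subharmonic on $\mathbb C$ and $\int|v|^2e^{-\varphi}<\infty$, then $\bar\partial u=v$ has a solution with
$$
\int_{\mathbb C}|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|v|^2e^{-\varphi}.
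$$

**Lemma E.4** (Random Matrix Inequalities).

(i) (Pisier, 1986, Theorem 2.2.) Let $Y,Y'$ be independent copies of a centered Gaussian vector. If $\Phi$ is smooth and matrix-valued, with derivative of polynomial growth, then
$$
\mathbb E\|\Phi(Y)-\mathbb E\Phi(Y)\|_2\le\frac\pi2\,\mathbb E\|\nabla\Phi(Y)[Y']\|_2 .
$$

(ii) If centered Gaussian vectors satisfy $\operatorname{Cov}(G_1)\preceq\operatorname{Cov}(G_2)$, then $\mathbb E\psi(G_1)\le\mathbb E\psi(G_2)$ for every convex $\psi$. This follows from Jensen's inequality.

(iii) (Bandeira and van Handel, 2016, Theorem 3.1.) If $A$ is a fixed $d\times d$ matrix and $G$ has independent standard normal entries, then
$$
\mathbb E\|A\odot G\|_2\le C\Big(\max_j\|A_j\|_2+\max_i\|(A^{\mathrm T})_i\|_2+\sqrt L\,\|A\|_{\max}\Big).
$$

(iv) (Tropp, 2016, Theorem 5.1.) For independent random vectors $c_j\in\mathbb R^d$,
$$
\Big(\mathbb E\Big\|\sum_jc_jc_j^{\mathrm T}\Big\|_2\Big)^{1/2}\le\Big\|\sum_j\mathbb Ec_jc_j^{\mathrm T}\Big\|_2^{1/2}+C\sqrt L\,\Big(\mathbb E\max_j\|c_j\|_2^2\Big)^{1/2}.
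$$
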